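\documentclass[a4paper,10pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Cuts}{\mathcal U}
\newcommand{\Match}{\mathcal M}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}
\title{The Combinatorial Lower Bound for the Extension Complexity of the Perfect Matching Polytope Is $\Theta(n^4)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Yannakakis observed that $O(n^4)$ rectangles cover the support of the slack matrix of the Perfect Matching polytope of the complete graph on $n$ nodes. The dimension gives a lower bound of $\Omega(n^2)$. For the Spanning Tree polytope, Khoshkhah and Theis compressed the corresponding natural cover from $O(n^3)$ to $O(n^2\log n)$ rectangles, which is almost the dimension.

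  We prove that for matchings, compression can save only a constant factor: the rectangle covering number is $\Theta(n^4)$, and so is its fractional version. More generally, for fixed $k\ge2$ with $k\equiv n/2 \pmod 2$, certifying that at least $k$ edges of a perfect matching cross a balanced cut costs $2(k-1)\log_2 n+O(1)$ bits, and this is tight. For spanning trees, in contrast, we extend the compression to sparse graphs: $O((m\log n)^{3/2})$ rectangles suffice for every connected graph with $n$ nodes and $m$ edges.
\end{abstract}

\section{Introduction}\label{sec:intro}
For even $n$, the Perfect Matching polytope $P_n$ is the convex hull of the characteristic vectors of the perfect matchings of the complete graph on $[n]:=\{1,\dots,n\}$. Write $\delta(U)$ for the set of edges with exactly one end in $U$; we say that these edges \textit{cross}~$U$. By Edmonds' theorem~\cite{Edmonds65}, $P_n$ is described by
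\begin{subequations}
  \begin{align}
    \sum_{e\in\delta(\{v\})} x_e &= 1   &&\forall v\in[n] \\
    \sum_{e\in\delta(U)} x_e     &\ge 1 &&\forall U\subset[n],\ \abs{U}\text{ odd} \label{eq:odd}\\
    x_e                          &\ge 0 &&\forall e\in\tbinom{[n]}{2}. \label{eq:nng}
  \end{align}
\end{subequations}

The \textit{extension complexity} of a polytope $P$ is the least number of facets of a polytope which projects onto~$P$. Yannakakis~\cite{Yannakakis91} bounded it from below by a purely combinatorial quantity. Let $f_P$ be the boolean function which, given a facet and a vertex of $P$, is $1$ if the vertex is off the facet and $0$ otherwise. The \textit{rectangle covering number} of $P$ is the least number of product sets whose union is $f_P^{-1}(1)$. Its binary logarithm is the nondeterministic communication complexity of~$f_P$. This ``combinatorial lower bound'' is at least the dimension of $P$~\cite{FKPT13}, and it is exponential for the Cut polytope~\cite{FMPTW15}.

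On $P_n$ the method has a well-known limit. A perfect matching $M$ has positive slack in~\eqref{eq:odd} if and only if two of its edges cross~$U$. Naming these two edges gives a cover by $O(n^4)$ rectangles (\cite{Yannakakis91}; see also \cite[Lemma~3.1]{FKPT13}). This is why Rothvoss~\cite{Rothvoss17} had to use the values of the slacks, and not just their support, to prove that the extension complexity of $P_n$ is exponential. His theorem leaves open how strong the combinatorial bound really is. The only lower bound on the rectangle covering number of $P_n$ that we know from the literature is the dimension, $\Omega(n^2)$.

The Spanning Tree polytope shows that the obvious certificate can be far from optimal. There, the obvious certificate names three nodes. Khoshkhah and Theis~\cite{KT17} replaced one of them by a dyadic range, and so reduced the number of rectangles from $O(n^3)$ to $O(n^2\log n)$. Pelleriti and Pokutta~\cite{PP26} recently proved that this number is optimal, and also that the extension complexity is $\Omega(n^3/\log^7n)$. It is natural to ask whether the four nodes in the certificate for matchings can be compressed in some similar way. We show that they cannot.

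\begin{theorem}\label{thm:main}
  The nondeterministic communication complexity of $f_{P_n}$ is $4\log_2 n+O(1)$, with matching upper and lower bounds. That is, the rectangle covering number of $P_n$ is $\Theta(n^4)$. The fractional rectangle covering number is $\Theta(n^4)$, too.
\end{theorem}

The theorem follows from an inequality which holds for all rectangles and for any fixed number of crossing edges. Write $n=2N$, let $\Cuts:=\binom{[n]}{N}$ be the set of \textit{balanced cuts}, and let $\Match$ be the set of perfect matchings. Call $\ell$ \textit{admissible} if $0\le\ell\le N$ and $\ell\equiv N\pmod 2$; these are the possible values of $\abs{\delta(U)\cap M}$ on $\Cuts\times\Match$. For admissible $\ell$, let $\mu_\ell$ be the uniform distribution on
\begin{equation*}
  \bigl\{(U,M)\in\Cuts\times\Match \bigm| \abs{\delta(U)\cap M}=\ell\bigr\}.
\end{equation*}

\begin{theorem}\label{thm:rect}
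  For every integer $k\ge2$ there is a constant $C_k$ such that, whenever $k$ is admissible, every rectangle $R=\cA\times\cB\subseteq\Cuts\times\Match$ satisfies
  \begin{equation}\label{eq:rect}
    \mu_k(R)\;\le\;C_k\,\mu_{k-2}(R)+C_k\,n^{-2(k-1)}.
  \end{equation}
  Consequently, for fixed admissible $k$, the predicate ``$\abs{\delta(U)\cap M}\ge k$'' on $\Cuts\times\Match$ has nondeterministic communication complexity $2(k-1)\log_2n+O(1)$, with matching upper and lower bounds.
\end{theorem}

The contrast between matchings and trees is not confined to complete graphs. For the Perfect Matching polytope of a graph with $m$ edges, the obvious cover has $O(m^2)$ rectangles, and Theorem~\ref{thm:main} implies that this is optimal for some graphs of maximum degree~$3$ (Corollary~\ref{cor:cubic}). For the Spanning Tree polytope, the general bounds so far are $O(mn)$, from Martin's formulation~\cite{Martin91}, and $O(n^2\log n)$, from~\cite{KT17}. Neither is subquadratic on sparse graphs. We improve on both for $m\le n^{4/3-\varepsilon}$.

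\begin{theorem}\label{thm:trees}
  For every connected simple graph with $n\ge2$ nodes and $m$ edges, the rectangle covering number of the Spanning Tree polytope is $O\bigl((m\log n)^{3/2}\bigr)$.
\end{theorem}

In~\cite{PP26}, an extension complexity of $\Omega(n^{3/2}/\log^7n)$ is proved for the Spanning Tree polytopes of certain graphs of maximum degree~$3$. By Theorem~\ref{thm:trees}, the combinatorial bound cannot raise that exponent on any family of bounded-degree graphs.

Several of our tools come from earlier work. Inequalities of the shape~\eqref{eq:rect} are known as corruption bounds, as in Razborov's analysis of disjointness~\cite{Razborov92}. Lemma~\ref{lem:growth} below generalizes the main lemma of Rothvoss~\cite{Rothvoss17}, which treats rectangles with $\mu_1(R)=0$ and compares $\mu_3(R)$ with $\mu_L(R)$. Its proof is an adaptation of his. Approximating the measure of a rectangle by a polynomial in an intersection size goes back to Razborov~\cite{Razborov03}, and Fourier analysis was applied to cuts and matchings by Gavinsky et al.~\cite{GKKRW08}. The new step is to combine these two kinds of information for each individual matching, which yields the exact power of~$n$. Theorem~\ref{thm:trees} uses the protocol of~\cite{KT17} as a subroutine.

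\paragraph{Outline.}
Section~\ref{sec:basics} recalls the model and the obvious protocol, and deduces Theorem~\ref{thm:main} from Theorem~\ref{thm:rect}. Section~\ref{sec:lower} derives Theorem~\ref{thm:rect} from two lemmas, which are proved in Section~\ref{sec:proof}. Section~\ref{sec:trees} gives the protocol for spanning trees, and Section~\ref{sec:conclusion} lists what remains open.

\section{The Trivial Bound on the Nondeterministic Communication Complexity of the Perfect Matching Polytope}\label{sec:basics}
In a nondeterministic protocol for $f\colon X\times Y\to\{0,1\}$, Alice holds $x$, Bob holds $y$, and a Prover shows both of them a \textit{certificate} from a fixed list. Each player accepts or rejects on the basis of the certificate and his or her own input. The protocol computes $f$ if $f(x,y)=1$ holds exactly when some certificate makes both accept. Its cost is the binary logarithm of the length of the list.

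The inputs on which both players accept a given certificate form a \textit{$1$-rectangle}, i.e., a product set contained in $f^{-1}(1)$. So protocols are the same thing as covers of $f^{-1}(1)$ by $1$-rectangles. A \textit{fractional cover} puts nonnegative weights on the $1$-rectangles so that each element of $f^{-1}(1)$ receives total weight at least~$1$. The fractional rectangle covering number is the least possible sum of the weights. If $\mu$ is a probability distribution on $f^{-1}(1)$ and every $1$-rectangle has measure at most $\varepsilon$, then both covering numbers are at least $1/\varepsilon$.

\subsubsection*{The $O(n^4)$ Protocol for Perfect Matching}
Alice holds a set $U$, Bob holds a perfect matching $M$, and $k\equiv\abs U\pmod2$. The certificate is a set of $k-1$ edges. Alice accepts if all of them cross $U$, and Bob accepts if all of them are in~$M$. Since $\abs{\delta(U)\cap M}\equiv\abs U \pmod 2$, this protocol computes the predicate ``$\abs{\delta(U)\cap M}\ge k$''. It uses $O(n^{2(k-1)})$ certificates. For $k=3$, the predicate says that $M$ has positive slack in~\eqref{eq:odd}.

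Conversely, a $1$-rectangle $R$ for this predicate on $\Cuts\times\Match$ has $\mu_{k-2}(R)=0$, so \eqref{eq:rect} gives $\mu_k(R)=O(n^{-2(k-1)})$. Hence the last sentence of Theorem~\ref{thm:rect} follows from~\eqref{eq:rect}, and the lower bound holds for fractional covers as well.

\subsubsection*{Redundant and Nonnegativity Inequalities}
We may let Alice's inputs range over any complete system of inequalities, instead of over the facets. Indeed, such a system contains an inequality for each facet. Every other inequality defines a face which is an intersection of facets, and a vertex is off that face if and only if it is off one of those facets. So we can add the inequality to every rectangle which contains one of those facets, and no new rectangles are needed. The nonnegativity inequalities~\eqref{eq:nng} need one rectangle each.

\begin{proof}[Proof of Theorem~\ref{thm:main}, assuming Theorem~\ref{thm:rect}]
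  The upper bound is the protocol above with $k=3$. If $N$ is odd, balanced cuts are odd sets, and the lower bound is the case $k=3$ of Theorem~\ref{thm:rect}. If $N$ is even, apply that case to the balanced cuts of $[n-2]$ and the matchings which contain the edge $\{n-1,n\}$.
\end{proof}

\begin{corollary}\label{cor:cubic}
  The Perfect Matching polytope of a graph with $m$ edges has rectangle covering number $O(m^2)$. There is an infinite family of graphs of maximum degree~$3$ for which this number is $\Omega(m^2)$.
\end{corollary}
\begin{proof}
  Edmonds' description and the protocol above apply to every graph, which gives the upper bound.

  For the lower bound, replace a node of degree $d\ge4$ by a path $v'wv''$, attaching two of its edges to $v'$ and the other $d-2$ to $v''$. Perfect matchings before and after this operation correspond bijectively, and the two new coordinates are affine functions of the old ones. So the polytope changes only by an affine isomorphism. Starting from the complete graph, $n(n-4)$ such operations give a graph of maximum degree~$3$ with $O(n^2)$ edges. Now use Theorem~\ref{thm:main}.
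\end{proof}

\section{There Is No Parsimonious Protocol for Matchings}\label{sec:lower}
From now on, $k\ge2$ is fixed, $r:=k-1$, and $N\equiv k\pmod2$. We assume that $N$ is large, since small $N$ can be absorbed into~$C_k$. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the fixed parameters, but not on $N$, on the rectangle, or on the matching.

Expectations and $L^2$-norms on $\Cuts$ and $\Match$ refer to the uniform distributions. The symmetric group $S_n$ acts transitively on the pairs with $\ell$ crossing edges. So $\mu_\ell$ is the only invariant distribution on these pairs, and both its marginals are uniform. For $f\colon\Cuts\to\RR$, define $\Psi_\ell f\colon\Match\to\RR$ by
\begin{equation*}
  \Psi_\ell f(M):=\EE\bigl[\,f(U)\bigm|\abs{\delta(U)\cap M}=\ell\,\bigr].
\end{equation*}
If $f$ is the indicator function of $\cA$, then $\mu_\ell(\cA\times\cB)=\EE[\mathbf 1_{\cB}\,\Psi_\ell f]$.

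The obvious certificate suggests where the factor $n^{-2r}$ should come from. Bob's matching contains $r$ given edges with probability about $n^{-r}$. If it does, all of them are among the $k$ crossing edges with probability about $n^{-r}$. We recover both factors for an arbitrary rectangle from two lemmas. The first says that, unless $\mu_{k-2}(R)$ is large, the measure of $R$ grows at least like the $r$-th power of the number of crossing edges.

\begin{lemma}[Growth Lemma]\label{lem:growth}
  Fix integers $k\le\ell<L$ of equal parity. Every rectangle $R\subseteq\Cuts\times\Match$ satisfies
  \begin{equation*}
    \mu_\ell(R)\;\le\;8\,\frac{\binom{\ell}{r}^2}{\binom Lr}\,\mu_L(R)+8\binom L\ell\,\mu_{k-2}(R)+2^{-\Omega(N)}.
  \end{equation*}
\end{lemma}

The second says that $\Psi_\ell f(M)$ is close to a polynomial in $\ell/N$, whose higher coefficients are small for most~$M$.

\begin{lemma}[Polynomial Lemma]\label{lem:poly}
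  Fix a positive integer $L$, and let $D:=8L+5+6r$. For every $f\colon\Cuts\to\RR$ there are functions $\pi_0,\dots,\pi_D\colon\Match\to\RR$ such that
  \begin{enumerate}[label=(\alph*),nosep]
  \item\label{poly:a} $\norm{\pi_i}^2=O(N^{-i})\,\norm f^2$ for all $i$;
  \item\label{poly:b} $\bigl\lVert\Psi_\ell f-\sum_{i=0}^D(\ell/N)^i\,\pi_i\bigr\rVert^2=O(N^{-3r})\,\norm f^2$ for all admissible $\ell\le L$;
  \item\label{poly:c} $\abs{\EE f}\le\sum_{i=0}^D\abs{\pi_i(M)}$ for all $M\in\Match$.
  \end{enumerate}
\end{lemma}

A polynomial of degree less than $r$ cannot grow like an $r$-th power. So, in a $1$-rectangle, the terms of degree less than $r$ must be negligible. This makes $\Psi_kf(M)$ small, which gives one factor $n^{-r}$. By~\ref{poly:c}, it also forces one of the higher coefficients to be unusually large at $M$, which gives the other. We now make this precise.

\begin{proof}[Proof of Theorem~\ref{thm:rect}]
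  It remains to prove~\eqref{eq:rect}. Let $\Lambda:=\{k,k+2,\dots,k+2(r-1)\}$. For a polynomial $p$ of degree less than $r$, put $\abs p_\Lambda:=\max_{\ell\in\Lambda}\abs{p(\ell)}$. Since $\abs\Lambda=r$, interpolation gives a constant $c=c(k)$ such that every coefficient of $p$ is at most $c\abs p_\Lambda$ in absolute value. In particular, $\abs{p(L)}\le crL^{r-1}\abs p_\Lambda$ for $L\ge1$. Fix $L>\max\Lambda$ with $L\equiv k \pmod 2$ so large that
  \begin{equation}\label{eq:gamma}
    \gamma:=8\binom{\max\Lambda}{r}^2\Big/\binom Lr
    \qquad\text{satisfies}\qquad
    \gamma\,crL^{r-1}\le\tfrac12 .
  \end{equation}

  Let $f$ be the indicator function of $\cA$, let $\alpha:=\EE f=\norm f^2$, and let $q_\ell:=\Psi_\ell f$. As $\mu_k(R)\le\alpha$, we may assume that $\alpha\ge N^{-2r}$. For $\ell\in\Lambda$, define a function on $\Match$ by
  \begin{equation*}
    e_\ell:=\max\bigl\{0,\ q_\ell-\gamma\,q_L-2^{L+3}q_{k-2}\bigr\}.
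  \end{equation*}
  The Growth Lemma, applied to the rectangle $\cA\times\{M\mid e_\ell(M)>0\}$, gives $\EE e_\ell\le2^{-\Omega(N)}$. Since $0\le e_\ell\le1$, we also have $\norm{e_\ell}^2\le2^{-\Omega(N)}$.

  Take $\pi_0,\dots,\pi_D$ from the Polynomial Lemma, and collect all error terms in
  \begin{equation*}
    W:=\sum_{i=r}^D\abs{\pi_i}
    \;+\;N^r\!\!\sum_{\ell\in\Lambda\cup\{L\}}\Bigl\lvert q_\ell-\sum_{i=0}^D(\ell/N)^i\pi_i\Bigr\rvert
    \;+\;N^r\sum_{\ell\in\Lambda}e_\ell .
  \end{equation*}
  By~\ref{poly:a}, \ref{poly:b}, and $\alpha\ge N^{-2r}$,
  \begin{equation}\label{eq:W}
    \EE\,W^2=O(\alpha N^{-r}).
  \end{equation}

  Now fix a matching $M$, evaluate all these functions at $M$, and let $p(t):=\sum_{i<r}\pi_i\,(t/N)^i$. By the definition of $W$,
  \begin{equation}\label{eq:approx}
    \abs{q_\ell-p(\ell)}=O(W/N^r)\qquad\text{for all }\ell\in\Lambda\cup\{L\}.
  \end{equation}
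  Let $\ell\in\Lambda$. As $q_\ell\ge0$, we have $p(\ell)\ge-O(W/N^r)$. In the other direction, the definition of $e_\ell$, together with \eqref{eq:approx} and~\eqref{eq:gamma}, gives
  \begin{equation*}
    p(\ell)\;\le\;\gamma\,p(L)+O(q_{k-2}+W/N^r)\;\le\;\tfrac12\abs p_\Lambda+O(q_{k-2}+W/N^r).
  \end{equation*}
  Taking the maximum over $\ell\in\Lambda$, and then using~\eqref{eq:approx} for $\ell=k$, we obtain
  \begin{equation}\label{eq:small}
    \abs p_\Lambda=O(q_{k-2}+W/N^r)
    \qquad\text{and}\qquad
    q_k=O(q_{k-2}+W/N^r).
  \end{equation}

  If $W/N^r\le q_{k-2}$, then $q_k=O(q_{k-2})$. Otherwise, \eqref{eq:small} gives $\abs p_\Lambda=O(W/N^r)$. In that case, $\abs{\pi_i}\le cN^i\abs p_\Lambda=O(W)$ for $i<r$, while $\abs{\pi_i}\le W$ for $i\ge r$. By~\ref{poly:c}, it follows that $\alpha=O(W)$, and so
  \begin{equation*}
    q_k=O(W/N^r)=O\bigl(W^2/(\alpha N^r)\bigr).
  \end{equation*}
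  In both cases,
  \begin{equation*}
    q_k(M)=O\bigl(q_{k-2}(M)\bigr)+O\Bigl(\frac{W(M)^2}{\alpha N^r}\Bigr).
  \end{equation*}
  Multiply by $\mathbf 1_\cB(M)$ and average over $M$. By~\eqref{eq:W}, the result is $\mu_k(R)=O(\mu_{k-2}(R))+O(N^{-2r})$.
\end{proof}

\section{Proofs of the Two Lemmas}\label{sec:proof}
\subsubsection*{The Growth Lemma}
We need a standard fact on entropy, which we measure in bits.

\begin{lemma}\label{lem:entropy}
  For every integer $q\ge2$ there is an $\eta>0$ with the following property. Suppose that each of the random variables $X_1,\dots,X_p$ takes values in a $q$-element set, and that their joint entropy is at least $p(\log_2q-\eta)$. Then, for all but at most $p/8$ indices $j$, the probabilities of the $q$ values of $X_j$ are within a factor $2$ of each other.
\end{lemma}
\begin{proof}
  By subadditivity of entropy and Markov's inequality, all but at most $p/8$ of the $X_j$ have entropy at least $\log_2q-8\eta$. By compactness, this forces their distributions to be as close to uniform as we like, once $\eta$ is small enough.
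\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
  Let $R=\cA\times\cB$. Put $w:=L-\ell$, which is even, and $s:=\lfloor N/(4w)\rfloor$. A \textit{frame} is a labeled partition of $[n]$ into
  \begin{itemize}[nosep]
  \item single nodes $c_1,\dots,c_L,d_1,\dots,d_L$, which form the \textit{core};
  \item sets $A_1,\dots,A_{2s-1}$ of size $w$, and sets $B_1,\dots,B_{s-1}$ of size $2w$;
  \item a set $I$ of size $N-\ell-sw$, and a set $J$ of size $N-\ell+w-3sw$.
  \end{itemize}
  The sizes add up to $2N$, and all the sets have even size. We choose the frame uniformly at random.

  Given the frame, we define some probabilities. Throughout, $H$ and $H'$ denote $\ell$-element subsets of $[L]$, and $C_H:=\{c_i\mid i\in H\}$.
  \begin{itemize}[nosep]
  \item $a_H$ is the probability that the union of $I$, $C_H$, and $s$ randomly chosen sets $A_j$ is in $\cA$.
  \item $a_*$ is the probability that the union of $I$, $\{c_1,\dots,c_L\}$, and $s-1$ randomly chosen sets $A_j$ is in $\cA$.
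  \item For a perfect matching $G$ of the core, $b(G)$ is the probability of obtaining a member of $\cB$ when $G$ is extended by independent, uniformly random perfect matchings of $I$, of $J$, of each $A_j$, and of each $B_j$.
  \end{itemize}
  The unions in the first two items have size $N$. Let $F:=\{c_id_i\mid i\in[L]\}$ and $F_H:=\{c_id_i\mid i\in H\}$. When $H$ is understood, put $C':=\{c_i\mid i\notin H\}$ and $D':=\{d_i\mid i\notin H\}$. Let $b_H$ be the average of $b(G)$ over all $G$ which consist of $F_H$, a perfect matching of $C'$, and a perfect matching of~$D'$.

  A random frame produces $S_n$-invariant distributions on pairs $(U,M)$. Hence, with expectations over the frame,
  \begin{equation}\label{eq:frames}
    \EE[a_Hb_H]=\mu_\ell(R),\qquad \EE[a_*\,b(F)]=\mu_L(R),\qquad \EE[a_H\,b(G)]=\mu_j(R),
  \end{equation}
  where in the last equation, $G$ is any fixed matching of the core labels with exactly $j$ edges crossing~$C_H$.

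  Call $H$ \textit{Alice-good} if $a_H\le2a_*$. Call it \textit{Bob-good} if $b(G)\le2b(G')$ for all perfect matchings $G,G'$ of the core which contain $F_H$. Call it \textit{good} if it is both. Let $\eta>0$ be small enough for Lemma~\ref{lem:entropy} with $q=2$ and with $q=(2w-1)!!$, the number of perfect matchings on $2w$ nodes.

  \medskip\noindent\textit{Step 1: Sets which are not Alice-good contribute little.}
  Fix $H$. Condition on the nodes $c_i,d_i$ for $i\in H$, on the sets $D'$, $I$, $J$, $B_1,\dots,B_{s-1}$, and on the \emph{unordered} collection of the $2s$ sets $C',A_1,\dots,A_{2s-1}$. This determines $b_H$, and $C'$ is a uniformly random member of the collection.

  Number the members of the collection. Let $\rho$ be the fraction of the $s$-element sets $X\subseteq[2s]$ for which the union of $I$, $C_H$, and the members indexed by $X$ lies in $\cA$. If $\rho>0$, let $X$ be uniformly random among those sets. When $C'$ is the $j$-th member, we have
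  \begin{equation*}
    a_H=2\rho\,\Pr[j\notin X]\qquad\text{and}\qquad a_*=2\rho\,\Pr[j\in X].
  \end{equation*}
  So the conditional expectation of $a_Hb_H$ is $\rho\,b_H$. If $\rho<2^{-\eta s}$, this is less than $2^{-\eta s}$. Otherwise, $X$ has entropy at least $2s-\log_2(2s+1)-\eta s\ge2s(1-\eta)$. By Lemma~\ref{lem:entropy}, $H$ is then Alice-good for all but one eighth of the indices~$j$. Since $a_H\le2\rho$, the exceptional indices contribute at most $\frac14\rho\,b_H$. Removing the conditioning, we get
  \begin{equation}\label{eq:alice}
    \EE\bigl[a_Hb_H\,\mathbf 1_{H\text{ not Alice-good}}\bigr]\le\tfrac14\mu_\ell(R)+2^{-\eta s}.
  \end{equation}

  \medskip\noindent\textit{Step 2: Sets which are not Bob-good contribute little.}
  Fix $H$ again. This time, condition on the nodes $c_i,d_i$ for $i\in H$, on the sets $I$, $J$, $A_1,\dots,A_{2s-1}$, and on the unordered collection of the $s$ sets $C'\cup D',B_1,\dots,B_{s-1}$. This determines~$a_H$. The set $C'\cup D'$ is a uniformly random member of the collection, and it is split into $C'$ and $D'$ uniformly at random.

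  Extend $F_H$ by independent, uniformly random perfect matchings of $I$, $J$, the $A_j$, and the $s$ members of the collection. Let $\rho$ be the probability that the result is in $\cB$. A random split of a set, followed by random perfect matchings of the two halves, gives a uniformly random perfect matching of the set. Therefore, the conditional expectation of $b_H$ is $\rho$, whichever member $C'\cup D'$ is.

  If $\rho<2^{-\eta s}$, the conditional expectation of $a_Hb_H$ is less than $2^{-\eta s}$. Otherwise, let $X_1,\dots,X_s$ be the matchings on the $s$ members, conditioned on the result being in $\cB$. With $q=(2w-1)!!$, each joint outcome has probability at most $q^{-s}/\rho$, so the joint entropy is at least $s(\log_2q-\eta)$. When $C'\cup D'$ is the $j$-th member, every perfect matching $G\supseteq F_H$ of the core satisfies
  \begin{equation*}
    b(G)=q\rho\,\Pr[X_j=G\setminus F_H].
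  \end{equation*}
  So whether $H$ is Bob-good depends only on $j$, and by Lemma~\ref{lem:entropy} it is Bob-good for all but one eighth of the indices. Thus
  \begin{equation}\label{eq:bob}
    \EE\bigl[a_Hb_H\,\mathbf 1_{H\text{ not Bob-good}}\bigr]\le\tfrac18\mu_\ell(R)+2^{-\eta s}.
  \end{equation}

  \medskip\noindent\textit{Step 3: Bounding the contribution of the good sets.}
  Suppose that $\abs{H\cap H'}\le k-2$. Then $H\setminus H'$ has at least $\ell-k+2$ elements, and $\ell-k+2$ is even. Pair up that many of them by some fixed rule. For each pair $\{i,j\}$, replace the edges $c_id_i,c_jd_j$ of $F$ by $c_ic_j,d_id_j$. The resulting matching $G_{H,H'}$ contains $F_{H'}$, and exactly $k-2$ of its edges cross~$C_H$.

  Consider a frame which has a good set $H'$, and let $H$ be any good set. Then $b_H\le2b(F)$. There are at most $\binom\ell r\binom{L-r}{\ell-r}$ sets $H$ with $\abs{H\cap H'}\ge r$, and for the good ones among them, $a_Hb_H\le4a_*b(F)$. For every other good $H$, we have $b(F)\le2b(G_{H,H'})$ because $H'$ is Bob-good, so $a_Hb_H\le4a_Hb(G_{H,H'})$. Consequently, in every frame,
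  \begin{equation*}
    \sum_{H\text{ good}}a_Hb_H\;\le\;4\binom\ell r\binom{L-r}{\ell-r}a_*\,b(F)\;+\;4\!\!\sum_{\substack{H,H'\\ \abs{H\cap H'}\le k-2}}\!\!a_H\,b(G_{H,H'}).
  \end{equation*}
  Take expectations, divide by $\binom L\ell$, and use $\binom L\ell\binom\ell r=\binom Lr\binom{L-r}{\ell-r}$. By \eqref{eq:frames}, \eqref{eq:alice} and~\eqref{eq:bob},
  \begin{equation*}
    \tfrac12\mu_\ell(R)-2\cdot2^{-\eta s}\;\le\;4\,\frac{\binom\ell r^2}{\binom Lr}\,\mu_L(R)+4\binom L\ell\mu_{k-2}(R).
  \end{equation*}
  As $s=\Omega(N)$, the lemma follows.
\end{proof}

\subsubsection*{The Polynomial Lemma}
For $i\in[n]$, let $\xi_i(U):=1$ if $i\in U$, and $\xi_i(U):=-1$ otherwise. We use the classical decomposition of the space of functions on $\Cuts$ (see \cite{James78,Filmus16}). That space is the orthogonal sum of pairwise non-isomorphic, absolutely irreducible $S_n$-modules $V_0,\dots,V_N$. The module $V_0$ consists of the constant functions, $V_d$ is spanned by the images under $S_n$ of
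\begin{equation*}
  \phi_d:=(\xi_1-\xi_2)(\xi_3-\xi_4)\cdots(\xi_{2d-1}-\xi_{2d}),
\end{equation*}
and $\dim V_d=\binom nd-\binom n{d-1}\ge\binom nd/(n+1)$.

Let $\Psi$ be an $S_n$-equivariant linear map from $V_d$ to the functions on $\Match$. By Schur's lemma, the ratio $\norm{\Psi g}/\norm g$ is the same for all nonzero $g\in V_d$. So it can be computed at $g=\phi_d$. We note that
\begin{equation}\label{eq:phi}
  \norm{\phi_d}^2=4^d\cdot2^d\binom{2N-2d}{N-d}\Big/\binom{2N}{N}\;\ge\;1.
\end{equation}

\begin{lemma}\label{lem:low}
  Fix $d$. For $g\in V_d$ there are functions $\pi_i\colon\Match\to\RR$, $0\le i\le d/2$, such that $\Psi_\ell g=\sum_i(\ell/N)^i\pi_i$ for all admissible $\ell$, and $\norm{\pi_i}^2=O(N^{-i})\norm g^2$.
\end{lemma}
\begin{proof}
  Fix $M$ and a monomial $\xi_S:=\prod_{i\in S}\xi_i$ with $\abs S=d$. Suppose that $S$ contains both ends of $u$ edges of $M$, and exactly one end of $v$ further edges, so that $d=2u+v$. A random balanced cut with $\ell$ crossing edges can be sampled as follows. Choose the set $Z\subseteq M$ of crossing edges uniformly. On each edge of $Z$, put a random one of its ends into $U$. Then put a random half of the other $N-\ell$ edges into~$U$.

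  If $Z$ contains one of the $v$ edges, then $\xi_S$ has conditional mean $0$. With probability $\binom{N-\ell}v/\binom Nv$, it contains none of them. In that case, the product of the $v$ corresponding signs has mean equal to the coefficient of $t^v$ in $(1-t^2)^{(N-\ell)/2}$, divided by $\binom{N-\ell}{v}$. Each of the $u$ edges contributes the factor $1-2\cdot\mathbf 1_{e\in Z}$. So $\Psi_\ell\xi_S(M)=0$ for odd $v$, and for even $v$,
  \begin{equation*}
    \Psi_\ell\xi_S(M)=(-1)^{v/2}\,\frac{\binom{(N-\ell)/2}{v/2}}{\binom Nv}\;\sum_{j=0}^u(-2)^j\binom uj\frac{\binom\ell j}{\binom{N-v}j}.
  \end{equation*}
  (If $N-\ell<v$, both sides vanish.) This is a polynomial in $\ell/N$ of degree at most $d/2$, with coefficients of size $O(1)$.

  Every $g\in V_d$ is a linear combination of such monomials, so the functions $\pi_i$ exist. They are unique, since there are more than $d$ admissible values of $\ell$. Hence the maps $g\mapsto\pi_i$ are linear and equivariant, and it suffices to prove the norm bound for $g=\phi_d$. For this $g$, we have $\abs{\pi_i(M)}=O(1)$ for all~$M$.

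  Suppose that, for some $j\le d$, the matching $M$ matches both $2j-1$ and $2j$ to nodes outside $[2d]$. The permutation which exchanges these two nodes, and also exchanges their partners, fixes $M$ and negates $\phi_d$. Then $\Psi_\ell\phi_d(M)=0$ for all $\ell$, so all $\pi_i(M)$ vanish. If there is no such $j$, then $M$ has at least $d/2$ edges inside $[2d]$, which happens with probability $O(N^{-d/2})$. Thus $\norm{\pi_i}^2=O(N^{-d/2})=O(N^{-i})$, and \eqref{eq:phi} completes the proof.
\end{proof}

\begin{lemma}\label{lem:high}
  Fix an admissible $\ell$ and an integer $D\ge0$. If $h$ is orthogonal to $V_0,\dots,V_D$, then $\norm{\Psi_\ell h}^2=O\bigl(n^{(8\ell+5-D)/2}\bigr)\norm h^2$.
\end{lemma}
\begin{proof}
  The operator $Q:=\Psi_\ell^*\Psi_\ell$ acts on each $V_d$ as a scalar $\lambda_d\ge0$. Its matrix is the symmetric transition matrix of the random walk $U\to M\to U'$, where each step goes to a uniformly random partner with $\ell$ crossing edges. We estimate the trace of $Q^2$.

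  For even $a$, the number $(a-1)!!$ of perfect matchings on $a$ nodes satisfies $a!/(a+1)\le((a-1)!!)^2\le a!$. So the number of partners of a cut is
  \begin{equation*}
    \binom N\ell^2\ell!\,\bigl((N-\ell-1)!!\bigr)^2\;\ge\;\frac{N!}{N+1},
  \end{equation*}
  and the number of partners of a matching is
  \begin{equation*}
    \binom N\ell2^\ell\binom{N-\ell}{(N-\ell)/2}\;\ge\;\frac{2^N}{N+1}.
  \end{equation*}

  Two cuts with $\abs{U\cap U'}=j$ divide $[n]$ into four parts, of sizes $j,j,N-j,N-j$. A common partner has at most $2\ell$ edges between different parts. There are at most $n^{4\ell}$ choices for the set of these edges, and at most $j!\,(N-j)!$ ways to match the remaining nodes within the parts. Therefore
  \begin{equation*}
    Q(U,U')\le n^{4\ell}(N+1)^2\,2^{-N}\Big/\binom Nj .
  \end{equation*}
  The number of pairs with $\abs{U\cap U'}=j$ is $\binom{2N}N\binom Nj^2\le4^N\binom Nj^2$. Summing over $j$, we find
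  \begin{equation*}
    \sum_d\lambda_d^2\dim V_d=\sum_{U,U'}Q(U,U')^2\le n^{8\ell}(N+1)^5\le n^{8\ell+5}.
  \end{equation*}
  For $D<d\le N$ we have $\dim V_d\ge\binom n{D+1}/(n+1)=\Omega(n^D)$, and so $\lambda_d^2=O(n^{8\ell+5-D})$. Finally, $\norm{\Psi_\ell h}^2\le\max_{d>D}\lambda_d\,\norm h^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
  Write $f=g+h$, where $g$ is the orthogonal projection of $f$ onto $V_0\oplus\dots\oplus V_D$. Apply Lemma~\ref{lem:low} to each of the $D+1$ components of $g$, and add up. This gives functions $\pi_0,\dots,\pi_D$ which satisfy~\ref{poly:a}, and $\Psi_\ell g=\sum_i(\ell/N)^i\pi_i$ for all admissible~$\ell$. Lemma~\ref{lem:high} and the choice of $D$ give~\ref{poly:b}.

  For every $M$, the number $\EE f=\EE g$ is a convex combination of the numbers $\Psi_\ell g(M)$ over all admissible~$\ell$. Since $0\le\ell/N\le1$, this gives~\ref{poly:c}.
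\end{proof}

Theorems \ref{thm:main} and~\ref{thm:rect} are now proved.

\section{A Parsimonious Protocol for Spanning Trees in Sparse Graphs}\label{sec:trees}
Let $G=(V,E)$ be connected, with $V=\{0,\dots,n-1\}$ and $\abs E=m$. Its Spanning Tree polytope is described by one equation, the $m$ nonnegativity inequalities, and the inequalities $\sum_{e\subseteq S}x_e\le\abs S-1$ for the sets $S$ which induce connected subgraphs of $G$~\cite{Edmonds71}. So we give Alice such a set $S$, and Bob a spanning tree $T$. They have to certify that the induced forest $T[S]$ is disconnected.

Following~\cite{KT17}, call $(u,t,v)$ a \textit{witness} if $u,v\in S$, $t\notin S$, and $t$ lies on the path from $u$ to $v$ in~$T$. All our certificates are triples $(u,v,X)$ with $u,v\in V$ and $X\subseteq V$, and they are checked as follows.
\begin{center}
  \begin{tabular}{|ll|}
    \hline
    \textbf{Alice:} & Accept if $u,v\in S$ and $X\cap S=\emptyset$. Otherwise reject.\\
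    \textbf{Bob:}   & Accept if the path from $u$ to $v$ in $T$ meets $X$. Otherwise reject.\\
    \hline
  \end{tabular}
\end{center}
If both accept, then a witness exists, so $T[S]$ is disconnected. We only have to find a short list of certificates which suffices. The next lemma is the protocol of Khoshkhah and Theis, restricted to a subset of the nodes.

\begin{lemma}[cf.~\cite{KT17}]\label{lem:KT}
  For every nonempty $Z\subseteq V$ there is a list of at most $2\abs Z^2(1+\log_2\abs Z)$ certificates, one of which is accepted whenever there is a witness with all three nodes in~$Z$.
\end{lemma}
\begin{proof}
  Number the nodes of $Z$ consecutively. The list consists of the triples $(u,v,X)$ with $u,v\in Z$ and
  \begin{equation*}
    X=\{y\in Z\mid 2^d\le\sigma(y-u)<2^{d+1}\},\qquad\sigma=\pm1,\quad0\le d\le\log_2\abs Z.
  \end{equation*}
  Let $t$ be the middle node of a witness in $Z$, and let $u\in S\cap Z$ minimize $\abs{t-u}$. The set $S\cap Z$ meets at least two components of $T-t$, so $(u,t,v)$ is a witness for some $v\in Z$. Choose $\sigma$ and $d$ with $t\in X$. Then Bob accepts. Every $y\in X$ has $\abs{y-t}<2^d\le\abs{t-u}$, so $y\notin S$, and Alice accepts.
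\end{proof}

We apply this lemma to many small sets $Z$, which we obtain from the stages of a radix sort. Put $\lambda:=\lceil\log_2n\rceil$ and $z:=\lceil\sqrt{m/\lambda}\,\rceil$. Replace each edge by two opposite arcs, and define $\lambda+1$ orderings of the $2m$ arcs. Ordering $0$ sorts them by their tails. Ordering $i$ arises from ordering $i-1$ by moving to the front, without changing their relative order, the arcs whose head has a $0$ as its $i$-th least significant bit. Thus ordering $\lambda$ sorts the arcs by their heads.

Cut each ordering into consecutive intervals of length $z$, except that the last may be shorter. For an arc $a$, let $Y_i(a)$ be the set of all ends of arcs in the interval of ordering $i$ which contains~$a$. Cut $V$ into intervals in the same way, and let $Y(t)$ be the one containing~$t$. We call all these node sets \textit{blocks}. There are $O(\lambda m/z)$ blocks, each with at most $2z$ nodes. The \textit{chain} of an arc $a=(t,t')$ is the sequence
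\begin{equation*}
  Y(t),\ Y_0(a),\ Y_1(a),\ \dots,\ Y_\lambda(a),\ Y(t').
\end{equation*}
Two blocks are \textit{linked} if they are consecutive in some chain.

There are only $O(\lambda m/z)$ linked pairs. Indeed, an interval of ordering $i-1$ becomes at most two contiguous pieces in ordering $i$, and so it meets at most four intervals of that ordering. Moreover, as $a=(t,t')$ runs through ordering $0$, the pair $(Y(t),Y_0(a))$ changes only $O(m/z)$ times. The same holds for $(Y_\lambda(a),Y(t'))$ in ordering~$\lambda$.

The list of certificates consists of
\begin{enumerate}[label=(\Alph*),nosep]
\item\label{cert:A} all $(u,v,Y)$, where $uv\in E$ and $Y$ is a block;
\item\label{cert:B} the certificates of Lemma~\ref{lem:KT} for $Z=Y\cup Y'$, for each linked pair $Y,Y'$.
\end{enumerate}
Its length is $O(\lambda m^2/z)+O(\lambda^2mz)=O((m\lambda)^{3/2})$. So Theorem~\ref{thm:trees} follows from the next lemma.

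\begin{lemma}
  If $G[S]$ is connected and $T[S]$ is not, then Alice and Bob both accept some certificate in the list.
\end{lemma}
\begin{proof}
  Some edge $uv$ of $G[S]$ joins two components of $T[S]$. The path from $u$ to $v$ in $T$ then has a subpath $t_0,t_1,\dots,t_{p+1}$, with $p\ge1$, whose only nodes in $S$ are $t_0$ and $t_{p+1}$. Consider the chains of the arcs $a_j:=(t_j,t_{j+1})$, for $0\le j\le p$. Every block in these chains contains a node of the subpath. If one such block $Y$ is disjoint from $S$, then the certificate $(u,v,Y)$ of type~\ref{cert:A} is accepted.

  So assume that all these blocks meet $S$. Assume also, for a contradiction, that no certificate of type~\ref{cert:B} is accepted. Let $T_j$ be the component of $T-t_jt_{j+1}$ which contains $t_j$, so that $T_0\subseteq T_1\subseteq\dots\subseteq T_p$.

  The union $Z$ of two consecutive blocks in the chain of $a_j$ contains both $t_j$ and $t_{j+1}$, and at least one of these two nodes is outside $S$. If $S\cap Z$ had nodes both inside and outside $T_j$, there would be a witness in $Z$, contrary to Lemma~\ref{lem:KT}. Since every block of the chain meets $S$, it follows that the nodes of $S$ in the chain of $a_j$ lie either all inside $T_j$ or all outside~$T_j$.

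  For $j=0$ they lie inside, because $t_0$ is one of them. If they lie inside for some $j<p$, then the nonempty set $S\cap Y(t_{j+1})$ lies in $T_j\subseteq T_{j+1}$. As $Y(t_{j+1})$ also belongs to the chain of $a_{j+1}$, they lie inside for $j+1$. Hence they lie inside for $j=p$. But the chain of $a_p$ contains $t_{p+1}$, which is in $S$ and not in $T_p$, a contradiction.
\end{proof}

\section{Conclusions}\label{sec:conclusion}
The combinatorial lower bound is now known up to a constant factor for both polytopes on complete graphs. It is $\Theta(n^2\log n)$ for spanning trees~\cite{KT17,PP26}, and $\Theta(n^4)$ for perfect matchings. For matchings it is far below the extension complexity, so Theorem~\ref{thm:main} gives no new bound on extended formulations. What it shows is that Yannakakis' two-edge certificate is optimal up to an additive constant number of bits.

Two questions remain. Our proof of Theorem~\ref{thm:rect} uses balanced cuts. For small odd sets, the ends of the crossing edges which lie outside the set look like candidates for a compression in the style of~\cite{KT17}, and it would be interesting to know how the complexity depends on the size of the set. For spanning trees in graphs of bounded degree, we have no lower bound to match Theorem~\ref{thm:trees}, and we do not know whether the exponent $3/2$ is attained.

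\end{document}
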